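# Fair Data Summarization in the Plane: A (2+ε)-Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-center, one selects $k$ data points that meet a quota for each of $t$ groups, so as to minimize the largest distance from a data point to the selection. The quotas raise the approximation threshold from $2$ to $3$ in general metrics, even with two groups. Gadekar, Gionis and Thejaswi, and later Thejaswi, asked whether geometry permits better factors.

We show that this loss disappears in the plane. For every norm on $\mathbb R^2$, every fixed number of groups and every $\varepsilon>0$, we give a deterministic polynomial-time $(2+\varepsilon)$-approximation. The number $k$ is part of the input, the groups may overlap, some points may be ineligible as centers, and no constraint is violated. The factor $2$ is optimal for the $\ell_1$ and $\ell_\infty$ norms unless $\mathrm P=\mathrm{NP}$. The main tool is a way to cut the plane into strips without opening any extra center, based on a symmetric zero-sum game between local solutions. It also gives factor $2+\varepsilon$ for $k$-center with opening costs in the plane. Finally, we prove that bounded dimension alone does not suffice: with arbitrarily many groups, every factor below $3$ is NP-hard in a normed space of constant dimension.

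**Keywords:** Fair Clustering · Geometric Approximation · Zero-Sum Games

## 1 Introduction

Suppose that a region is to be represented by a panel of $k$ of its residents. Everyone should live near some panel member, and the panel must contain prescribed numbers of people from several demographic groups. This is the *fair $k$-center* problem of Kleindessner, Awasthi and Morgenstern [19]. If some residents cannot serve, it becomes an instance of *fair $k$-supplier* in which every facility is also a client. This case is natural for data summarization, since a summary is drawn from the data it describes.

Without quotas, $k$-center has a $2$-approximation [12, 15]. With disjoint groups, Jones, Nguyen and Nguyen obtained factor $3$ [18]. Gadekar, Gionis and Thejaswi [11] obtained factor $3$ for fair $k$-supplier, and handled intersecting groups in time exponential in $k$ and $t$. They asked whether fair $k$-center admits a better factor, and whether special metrics such as Euclidean spaces help. Building on Chuzhoy et al. [5], Thejaswi [27] showed that no polynomial-time algorithm beats $3$ in general metrics unless $\mathrm P=\mathrm{NP}$, even for two groups. He pointed to Euclidean and doubling metrics as the place to look for improvements.

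The standard geometric approach does not answer this question. The shifting technique [14] cuts the plane into pieces that can be solved separately, but it pays for the cuts with additional centers. Here the number of centers is a hard constraint, and so is every quota.

**Our contributions.** Table 1 summarizes the results.

- We give a $(2+\varepsilon)$-approximation for fair $k$-center in any normed plane. For fixed $t$ and $\varepsilon$ it runs in polynomial time, whatever the value of $k$. It handles intersecting groups, lower and upper quotas, and ineligible points. For the $\ell_1$ and $\ell_\infty$ norms, the approximation threshold is therefore exactly $2$.
- We obtain the same factor in the plane for $k$-center with opening costs, whose threshold in general metrics is $3$ [5, 15].
- When $t$ is part of the input, we show that factor $3$ is optimal already in $(\mathbb R^d,\ell_\infty)$ for a constant $d$. This answers the question about doubling metrics negatively in that regime.

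*Table 1: Polynomial-time approximation factors.*

| Problem | Threshold in general metrics | Space | Our results |
|---|---|---|---|
| Fair $k$-center, fixed $t\ge2$ | $3$ for disjoint groups [18, 27] | any normed plane | $2+\varepsilon$, also for intersecting groups (Theorem 1) |
| $k$-center with costs | $3$ [5, 15] | any normed plane | $2+\varepsilon$ (Theorem 2) |
| Fair $k$-center, arbitrary $t$ | $3$ for disjoint groups [18, 27] | $\ell_\infty^d$, $d$ constant | NP-hard below $3$ (Theorem 3) |

**Our techniques.** Scale the optimal radius to $1$, and let $O$ be an optimal solution. We want to fix the solution along thin vertical *walls*, because the strips between them can then be solved by dynamic programming. There are exponentially many possibilities for $O$ on a wall, so we cannot guess it.

Let $A$ be any radius-$1$ solution for the points near a wall. The centers of $O$ are themselves data points, so those near the wall are within distance $1$ of $A$. We divide $A\cup O$ into small blocks such that replacing $O$ by $A$ on any blocks near the wall leaves a solution of radius $2$.

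The replacement changes the number of centers in each group. However, the blocks are defined symmetrically, so this change is an *antisymmetric* function of $A$ and $O$. For any prices on the groups, it is the payoff of a zero-sum game of value zero. An optimal mixed strategy therefore loses nothing in expectation against *every* $O$, and it can be computed by linear programming.

We solve these games for polynomially many price vectors and splice a bounded number of the resulting solutions. This brings the change in all group counts down to a constant. The Steinitz lemma then shows that undoing a bounded number of replacements makes the change exactly zero. Each wall is left with only polynomially many candidates.

**Roadmap.** Section 2 defines the problem. Section 3 gives the algorithms and hardness results. Section 4 discusses related work, and Section 5 states limitations and open problems. The main lemma is proved in Appendix A, and the result on costs in Appendix B.

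## 2 Problem definition

**Definition 1 (Fair $k$-center).** An instance consists of a set $C$ of $n$ points in a normed space, called clients, a set $F\subseteq C$ of facilities, groups $G_1,\dots,G_t\subseteq F$, integers $\alpha_i\le\beta_i$ for $i\in[t]$, and an integer $k$. A nonempty set $S\subseteq F$ is *feasible* if $|S|\le k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$. Its *radius* is $\max_{x\in C}\min_{s\in S}\|x-s\|$. The goal is a feasible set of minimum radius, and this minimum is denoted $\mathrm{opt}$.

The original problem [19] has $F=C$ and disjoint groups. In *$k$-center with costs*, each facility has a nonnegative opening cost, and feasibility instead means that the total cost is within a given budget. All input numbers are rational.

As in [11, 28], the *type* of a facility is the set of groups containing it. Let $\tau\le2^t$ be the number of types that occur. The *count vector* $\chi(S)\in\mathbb Z^\tau$ records how many elements of each type $S$ has. Feasibility depends only on this vector.

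Call a vector $v$ *admissible* if $v\le\chi(S)$ for some feasible $S$. We can test this by enumerating at most $(n+1)^\tau$ count vectors. Any set with an admissible count vector extends to a feasible set by adding facilities of the missing types.

**Remark.** The norm on $\mathbb R^2$ is fixed. After scaling it, there is an integer $b$ with $\|x\|_\infty\le\|x\|\le b\|x\|_\infty$ for all $x$. Our algorithms access the norm only through a finite table, which lists the vectors of a fixed lattice that have norm at most $1$ or at most $2$. In the description of the algorithms, a *constant* may depend on $b$, $t$ and $\varepsilon$.

## 3 Approximation algorithms

**Theorem 1.** *For every norm on $\mathbb R^2$, every $t$ and every $\varepsilon>0$, fair $k$-center with $t$ possibly intersecting groups has a deterministic polynomial-time $(2+\varepsilon)$-approximation. For the $\ell_1$ and $\ell_\infty$ norms, every factor below $2$ is NP-hard, even when $t=1$.*

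**Algorithm overview and comparison with previous work.** The algorithms of [11, 18] first choose representatives within distance $2\cdot\mathrm{opt}$ of all clients. They then move each representative by at most $\mathrm{opt}$ to satisfy the quotas, which gives factor $3$. In our analysis, the unknown optimal centers serve as the representatives. We construct a searchable family of solutions, one of which has the right count vector and comes within roughly $\mathrm{opt}$ of every optimal center.

**Discretization.** Infeasibility and the case $\mathrm{opt}=0$ can be checked directly. Assume that $\varepsilon\le1$ is rational, and set
$$\eta=\varepsilon/4,\qquad R=b+\lceil3b/\eta\rceil .$$
The *candidate radii* are the numbers $(1+j\eta)\|x-y\|_\infty$, for distinct $x,y\in C$ and integers $0\le j\le\lceil b/\eta\rceil$. One of them lies in $[\mathrm{opt},(1+\eta)\mathrm{opt}]$.

Given a candidate $r$, map each client $x$ to the point $\hat x$ obtained by rounding $(1-b/R)\,x/r$ coordinatewise to the lattice $\frac1R\mathbb Z^2$. Rounding moves a point by at most $b/(2R)$. Hence
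$$\|x-y\|\le r\ \Rightarrow\ \|\hat x-\hat y\|\le1,\qquad\quad \|\hat x-\hat y\|\le2\ \Rightarrow\ \|x-y\|\le\frac{2R+b}{R-b}\,r\le(2+\eta)r. \tag{1}$$

Whenever two consecutive first coordinates differ by more than $3$, translate the points on one side to reduce the gap to $3$. Do the same for second coordinates. This preserves which pairs are within distance $1$ and which are within distance $2$. After a final translation, all rounded clients lie in $[0,H)^2$, where $H=3n$.

A *site* is a pair consisting of the rounded position of a facility and its type. We use distances and count vectors for sites in the obvious way. Sites have three properties:

- There are at most $n$ of them.
- A half-open unit square contains at most $\tau R^2$ of them.
- The position of every site is a rounded client. This is the only use of the assumption $F\subseteq C$.

A *$\rho$-cover* is a set of sites that has every rounded client within distance $\rho$. For an integer $h$, *row $h$* is the region $\mathbb R\times[h,h+1)$.

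**Walls.** Set
$$L=18\tau R^2,\qquad w=2L+2,\qquad \xi_i=(2w+3)\,i\quad(0\le i\le I),$$
where $I$ is the least integer with $\xi_I\ge H$. Let $W_i(a)$ be the vertical strip $[\xi_i-a,\xi_i+a]\times\mathbb R$. For a set $S$ of sites, $S\cap W_i(a)$ denotes those positioned in this strip.

We call $W_i(w+1)$ the $i$-th *wall* and $W_i(2)$ its *middle*. The walls are pairwise disjoint. The following lemma is the main technical result, and is proved in Appendix A.

**Lemma 1 (Wall lemma).** *For each wall $i$, one can compute in polynomial time a list $\mathcal L_i$ of sets of sites in $W_i(2)$ with the following property. For every $1$-cover $O$, there is a set $O_i'$ of sites in $W_i(w+1)$ such that*

1. *$\chi(O'_i)=\chi(O\cap W_i(w+1))$;*
2. *every site of $O\cap W_i(w+1)$ is within distance $1$ of $O_i'$;*
3. *$O_i'\cap W_i(2)\in\mathcal L_i$.*

> **Algorithm 1.** For each candidate radius $r$, in increasing order:
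>
> 1. Discretize the instance and compute the lists $\mathcal L_i$.
> 2. Search for a $2$-cover $S$ such that $\chi(S)$ is admissible and $S\cap W_i(2)\in\mathcal L_i$ for all $i$.
> 3. If one exists, take one facility for each of its sites, extend to a feasible set, and return it.

**Proof of Theorem 1.** Distinct sites come from distinct facilities, so the extension in step 3 is possible. By (1), a solution returned at candidate $r$ has radius at most $(2+\eta)r$.

We claim that step 2 succeeds whenever $r\ge\mathrm{opt}$. The sites of an optimal solution then form a $1$-cover $O$, and $\chi(O)$ is admissible. In every wall $i$, replace $O\cap W_i(w+1)$ by the set $O_i'$ from Lemma 1, and call the result $S$. The walls are disjoint, so $\chi(S)=\chi(O)$ and $S\cap W_i(2)\in\mathcal L_i$ for all $i$. Every site of $O$ is within distance $1$ of $S$, so $S$ is a $2$-cover. This proves the claim.

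The output therefore has radius at most $(2+\eta)(1+\eta)\,\mathrm{opt}\le(2+\varepsilon)\,\mathrm{opt}$.

**Time complexity.** It remains to implement step 2. Let $Z_i$ be the set of sites strictly between the middles $W_i(2)$ and $W_{i+1}(2)$. The middles and the sets $Z_i$ partition the sites. Let $C_i$ be the set of rounded clients with first coordinate in $[\xi_i,\xi_{i+1})$. Every site within distance $2$ of a client in $C_i$ belongs to $Z_i$ or to one of these two middles.

Fix $T\in\mathcal L_i$ and $T'\in\mathcal L_{i+1}$. We compute all count vectors of sets $Y\subseteq Z_i$ for which $T\cup Y\cup T'$ covers $C_i$ within distance $2$, with one witness for each vector. To do so, scan the rows upward. Remember the count vector so far and the sites selected in the last five rows. These sites determine whether the clients in the central one of the five rows are covered. Each row of $Z_i$ has a constant number of sites, so there are $O((n+1)^\tau)$ states per row.

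A second dynamic program scans the walls from left to right. Its state at wall $i$ is a member of $\mathcal L_i$ together with the count vector accumulated so far. The first program supplies its transitions. Since the lists have polynomial size, the total time is polynomial.

**Hardness of approximation.** Dominating set is NP-complete on finite induced subgraphs of the grid $\mathbb Z^2$ [6]. Take the vertices as $C=F$, with the $\ell_1$ norm and one group with vacuous quotas. A set has radius at most $1$ if it is dominating, and at least $2$ otherwise. The map $(x,y)\mapsto(x+y,x-y)$ transfers this to $\ell_\infty$. ∎

Next we consider opening costs. A single budget needs only one game per wall, which gives a better running time. The proof is in Appendix B.

**Theorem 2.** *For every norm on $\mathbb R^2$, $k$-center with costs has a deterministic $(2+\varepsilon)$-approximation that respects the budget. Its running time is $f(\varepsilon)$ times a fixed polynomial in the input length.*

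Finally, we show that low dimension by itself is not enough to beat $3$.

**Theorem 3.** *There is a constant $d$ such that fair $k$-center in $(\mathbb R^d,\ell_\infty)$, with $t$ part of the input, is NP-hard to approximate within any factor below $3$. This holds when $F=C$ and the groups partition $C$.*

**Proof.** A Label Cover instance is a bipartite graph without isolated vertices, with a nonempty label set $\Sigma_v$ for each vertex $v$ and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most one fifth of them. This holds with degrees and label sets bounded by an absolute constant [2, 9, 24].

A *literal* is a pair $(v,a)$ with $a\in\Sigma_v$. For each edge $e=(u,v)$ and each $J\subseteq\Sigma_v$, form the *clause*
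$$\Gamma_{e,J}=\{(v,a):a\in J\}\ \cup\ \{(u,a):\pi_e(a)\notin J\}.$$
Every clause is nonempty. Every literal belongs to at least one clause and to a bounded number of them.

For each vertex $v$, build a graph gadget with three kinds of points:

- a *hub* for each literal $(v,a)$;
- a *leaf* for each occurrence of a literal $(v,a)$ in a clause, adjacent to the hub of that literal;
- a *connector* for each pair of leaves with different hubs, adjacent to both leaves.

Add one more gadget consisting of a single point $z$.

Give each gadget its shortest-path metric, truncated at $3$. Each gadget has at most $d$ points, for an absolute constant $d$. Mapping a point to its vector of distances within the gadget, padded with zeros, is an $\ell_\infty$-isometry into $[0,3]^d$. Translate the $j$-th gadget by $6j$ along the first axis. Different gadgets are then at distance at least $3$.

The groups and their exact quotas are as follows, and $k$ is the sum of the quotas:

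- the hubs of one vertex, with quota $1$;
- the leaves of one clause $\Gamma$, with quota $|\Gamma|-1$;
- all connectors together with $z$, with quota $1$.

*Completeness.* Suppose that $\ell$ satisfies every edge. Select $z$, the hub of each literal $(v,\ell(v))$, and all leaves of all other literals. Each clause contains a literal of the form $(v,\ell(v))$, so no quota is exceeded. Add leaves to meet the quotas exactly. Every hub is selected or has a selected leaf. Every leaf is selected or has a selected hub. Every connector has a selected neighbor. The radius is at most $1$.

*Soundness.* Suppose that a feasible set has radius below $3$. It contains $z$, and therefore no connector. Let $\Lambda_v$ be the set of labels $a$ for which some leaf of $(v,a)$ is unselected.

Take two labels in $\Lambda_v$, an unselected leaf of each, and the connector of these leaves. Apart from connectors, the only points at distance below $3$ from it are the two leaves and their hubs. One of the two hubs must be selected. Since only one hub of $v$ is selected, we get $|\Lambda_v|\le2$.

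Each clause has an unselected leaf. For an edge $e=(u,v)$, apply this to $\Gamma_{e,J}$ with $J=\Sigma_v\setminus\Lambda_v$. The unselected leaf cannot belong to $v$, so there is $a\in\Lambda_u$ with $\pi_e(a)\in\Lambda_v$. In particular, all sets $\Lambda_v$ are nonempty. Choosing each label independently and uniformly from $\Lambda_v$ satisfies every edge with probability at least $1/4$. Hence some labeling satisfies more than one fifth of the edges. ∎

## 4 Related work

**General metrics.** Hochbaum and Shmoys gave $3$-approximations for $k$-supplier and for $k$-center with costs [15]. Chuzhoy et al. proved that the latter is optimal [5]. Fair $k$-center with disjoint groups is a special case of matroid center, for which Chen, Li, Liang and Wang obtained factor $3$ [4]. The works [11, 18, 19] give faster algorithms for quota constraints, and [11, 28] study intersecting groups. Theorem 3 complements the hardness results of [5, 27]: it uses many groups, but only constant dimension.

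**Geometric instances.** On the real line, matroid center is NP-hard below factor $2$ [4], and Angelidakis, Sergeev and Westermark gave a $2.5$-approximation [1]. For Euclidean $k$-supplier without quotas, Nagarajan, Schieber and Shachnai obtained factor $1+\sqrt3$ [23]. This also covers $k$-center with ineligible points, where Theorem 1 improves the factor to $2+\varepsilon$ in the plane.

When facilities need not be clients, the Euclidean plane is NP-hard below $\sqrt7$ [10]. The assumption $F\subseteq C$ therefore cannot be removed from Theorem 1 unless $\mathrm P=\mathrm{NP}$. With a matroid constraint, Euclidean supplier is NP-hard below $3$ [21]. For ordinary $k$-center in the Euclidean plane with centers among the input points, the known hardness is about $1.93$ [22], and we know of no published polynomial-time factor below $2$.

**Tools.** Dynamic programming on strips goes back to the shifting technique of Hochbaum and Maass [14] and Baker [3]. Optimal strategies of symmetric zero-sum games are known in social choice as maximal lotteries [17]. Solving exponentially large games through compact descriptions of their strategy polytopes is also established [16, 20]. Our use of the Steinitz lemma follows its use in integer programming by Eisenbrand and Weismantel [8]. Breaking symmetry with a bounded set of local labels is standard in parallel and distributed computing [7]. What is new here is the antisymmetric exchange between local covers, and its use to cut an instance while preserving exact counts.

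## 5 Conclusions, limitations and open problems

**Conclusions.** In the plane, a fixed number of quotas can be enforced at essentially the factor $2$ of unconstrained $k$-center, and so can a budget on opening costs. This determines the approximation threshold for the $\ell_1$ and $\ell_\infty$ planes. With arbitrarily many groups, the threshold remains $3$ in some normed space of constant dimension.

**Limitations.** We do not settle the Euclidean question in full. Our algorithms are restricted to two dimensions, and we have not shown that $2$ is optimal for the Euclidean norm. The exponent of the running time in Theorem 1 grows quickly with $t$ and $1/\varepsilon$. The algorithm is not intended for practical use, and we report no experiments.

**Open problems.** Does Theorem 1 hold in every fixed dimension? A second family of walls would cross the first, and the solution near a crossing no longer has radius $1$. Can factor $3$ be beaten in Euclidean space with arbitrarily many disjoint groups, even in the plane? Can the running time in Theorem 1 be reduced to $f(t,\varepsilon)\,n^{O(1)}$?

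## A Proof of Lemma 1

We use two classical results.

- **Stromquist–Woodall theorem [26].** Given $m$ non-atomic probability measures on a compact interval and $\theta\in[0,1]$, there is a union of at most $m$ intervals to which each measure assigns the value $\theta$.
- **Steinitz lemma [13, 25].** Vectors in $\mathbb R^\tau$ that sum to zero and have $\ell_\infty$-norm at most $B$ can be ordered so that every partial sum has $\ell_\infty$-norm at most $\tau B$.

Fix a wall and drop its index. A *local solution* is a set of sites in $W(w+1)$ that covers every rounded client of $W(w)$ within distance $1$. The restriction of a $1$-cover to $W(w+1)$ is a local solution. It suffices to prove the three conclusions of the lemma for every local solution $O$. If there are no local solutions, we return the empty list.

Any $2L+3$ consecutive rows of the wall contain at most
$$M=\tau R^2(2w+3)(2L+3)$$
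sites, and $M$ is a constant.

### A.1 Blocks

The *key* of a site consists of its type and its two coordinates modulo $3$. There are at most $9R^2\tau=L/2$ keys, and we fix a total order on them. Distinct sites within distance $2$ have different keys.

Let $A$ and $O$ be sets of sites in the wall. Two sites are *partners* if they are within distance $1$, one belongs to $A$, and the other belongs to $O$. A site in $A\cap O$ is also its own partner.

For $v\in A\cup O$, let $p(v)$ be the partner of $v$ with the smallest key. It is unique, because any two partners of $v$ are within distance $2$. If $v$ has no partner, set $p(v)=v$.

Since the partner relation is symmetric, either $p(p(v))=v$ or $p(p(v))$ has a smaller key than $v$. Iterating $p$ therefore reaches a cycle of length one or two within $L-2$ steps. The site with the smallest key on this cycle is the *root* of $v$. A *block* is the set of all sites with a given root.

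The blocks partition $A\cup O$. Each block is closed under $p$ and lies within distance $L$ of its root, so it has at most $M$ sites. A block is *central* if its root lies in $W(L+2)$. Two facts follow:

- Every central block lies in $W(w)$.
- Every site of $A\cup O$ in $W(2)$ belongs to a central block.

**Lemma 2.** *If $A$ is a local solution and $Q$ is a central block, then every site of $Q\cap O$ is within distance $1$ of $Q\cap A$.*

**Proof.** Let $o\in Q\cap O$. There is nothing to prove if $o\in A$. Otherwise, the position of $o$ is a rounded client in $W(w)$, so $o$ has a partner in $A$. As $o\notin A$, all its partners are in $A$. Thus $p(o)\in Q\cap A$. ∎

For a block $Q$, put $\Delta(Q)=\chi(Q\cap A)-\chi(Q\cap O)$. Let $D_h(A,O)$ be the sum of $\Delta(Q)$ over the central blocks rooted in row $h$, and let
$$D(A,O)=\sum_{h=0}^{H-1}D_h(A,O).$$
Each site lies in at most one block and contributes at most $1$ in absolute value, to one coordinate. Hence
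$$\|\Delta(Q)\|_\infty\le M,\qquad\|D_h(A,O)\|_\infty\le M,\qquad\|D(A,O)\|_1\le n. \tag{2}$$
Interchanging $A$ and $O$ preserves partners, roots and blocks. Consequently
$$D_h(A,O)=-D_h(O,A). \tag{3}$$

The *view* of a set at row $h$ is its restriction to rows $h-L-1,\dots,h+L+1$. A block rooted in row $h$ lies in rows $h-L,\dots,h+L$, and the iterates of $p$ from its sites stay inside it. Moreover, $p(v)$ depends only on sites within distance $1$ of $v$. Therefore $D_h(A,O)$ depends only on the views of $A$ and $O$ at row $h$.

### A.2 The game

**Lemma 3.** *Given $\lambda\in\mathbb Z^\tau$, one can compute in polynomial time a family $\mathcal P_\lambda$ of local solutions such that, for every local solution $O$, some $A\in\mathcal P_\lambda$ satisfies $\langle\lambda,D(A,O)\rangle\le0$.*

**Proof.** Build a directed graph with layers $h=0,\dots,H-1$. A node in layer $h$ is a set of wall sites in rows $h-L-1,\dots,h+L+1$ that covers, within distance $1$, the rounded clients of $W(w)$ in row $h$. Join nodes in consecutive layers if they agree on their common rows. Add a source before the first layer and a sink after the last.

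Each layer has at most $2^M$ nodes. Source–sink paths correspond exactly to local solutions: the path of a solution visits its views.

Let $\mathcal X$ be the polytope of unit source–sink flows. For $x\in\mathcal X$, let $x_{h,V}$ be the flow through node $V$ of layer $h$. Define the bilinear function
$$g(x,y)=\sum_h\sum_{V,V'}x_{h,V}\,y_{h,V'}\,\langle\lambda,D_h(V,V')\rangle .$$
If $x$ and $y$ are the paths of $A$ and $O$, then $g(x,y)=\langle\lambda,D(A,O)\rangle$. By (3), $g(y,y)=0$ for every $y\in\mathcal X$. The minimax theorem gives
$$\min_{x\in\mathcal X}\max_{y\in\mathcal X}g(x,y)=\max_{y\in\mathcal X}\min_{x\in\mathcal X}g(x,y)\le\max_{y\in\mathcal X}g(y,y)=0 .$$

Replacing the inner maximum on the left by its linear programming dual yields a linear program of polynomial size. Solve it to find a minimizer $x^*$. Decompose $x^*$ into a convex combination of paths, using at most as many paths as there are arcs. Let $\mathcal P_\lambda$ consist of the corresponding local solutions.

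For every local solution $O$, the resulting weighted average of $\langle\lambda,D(A,O)\rangle$ over $A\in\mathcal P_\lambda$ is at most $0$. So at least one term is at most $0$. ∎

Let $\mathcal P$ be the union of the families $\mathcal P_\lambda$ over $\lambda\in\{-n,\dots,n\}^\tau$. It is computable in polynomial time.

**Lemma 4.** *For every local solution $O$, the convex hull of $\{D(A,O):A\in\mathcal P\}$ meets the cube $[-1,1]^\tau$.*

**Proof.** Otherwise, strict separation gives $\lambda\in\mathbb R^\tau$ with $\|\lambda\|_1=1$ and $\langle\lambda,D(A,O)\rangle>1$ for all $A\in\mathcal P$. Round $n\lambda$ coordinatewise to a nearest integer vector $\lambda'\in\{-n,\dots,n\}^\tau$. By (2),
$$\langle\lambda',D(A,O)\rangle>n-n/2>0\qquad\text{for all }A\in\mathcal P .$$
This contradicts Lemma 3 for $\lambda'$. ∎

### A.3 The list

Define the constants
$$q=2\tau(\tau+1),\qquad \sigma=1+q(2L+2)M,$$
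$$m_0=(4\tau M+2\sigma+1)^\tau,\qquad K=\bigl(q(2L+2)+m_0\bigr)M .$$

A *splice* is obtained by dividing the rows into at most $q+1$ intervals and taking, in each interval, the sites of one member of $\mathcal P$. The list $\mathcal L$ consists of all sets of sites in $W(2)$ that differ in at most $K$ sites from the restriction of some splice to $W(2)$. It has at most $(H|\mathcal P|)^{q+1}(n+1)^K$ members and can be enumerated in polynomial time.

Now fix a local solution $O$. We construct the set $O'$ required by Lemma 1. This construction belongs only to the analysis.

**Step 1: choosing a splice.** By Lemma 4 and Carathéodory's theorem, there are $A_0,\dots,A_\tau\in\mathcal P$ and convex weights $\mu_0,\dots,\mu_\tau$ with
$$\Bigl\|\sum_j\mu_jD(A_j,O)\Bigr\|_\infty\le1 .$$
Define step functions $f_j:[0,H)\to\mathbb R^\tau$ by $f_j(s)=D_{\lfloor s\rfloor}(A_j,O)$. Then $\int f_j=D(A_j,O)$.

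Any two step functions $f,f':[0,H)\to\mathbb R^\tau$ can be mixed in any proportion $\theta\in[0,1]$, as follows. Consider Lebesgue measure and the $\tau$ measures whose densities are the coordinates of $f'-f$, shifted by a constant to be positive. Normalize them and apply the Stromquist–Woodall theorem. We get a union $U$ of at most $\tau+1$ intervals with
$$\int_U(f'-f)=\theta\int(f'-f).$$
The function equal to $f'$ on $U$ and to $f$ elsewhere has integral $(1-\theta)\int f+\theta\int f'$.

Apply this at most $\tau$ times, mixing in one $f_j$ at a time. We obtain at most $q$ *breakpoints*, which divide $[0,H)$ into half-open *pieces*, and an index $j(s)$ that is constant on each piece, such that
$$\Bigl\|\int_0^Hf_{j(s)}(s)\,ds\Bigr\|_\infty\le1. \tag{4}$$
Let $\hat A$ be the splice that uses $A_{j(h)}$ in row $h$.

**Step 2: a bounded change in counts.** Call row $h$ *clean* if $[h,h+1]$ is at distance greater than $L$ from every breakpoint, and *dirty* otherwise. There are at most $q(2L+2)$ dirty rows.

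For every clean row $h$, take the central blocks of the pair $(A_{j(h)},O)$ that are rooted in row $h$. Let $\mathcal B$ be the family of all these blocks. For $Q\in\mathcal B$, write $A_Q$ for the solution $A_{j(h)}$ that defines it.

The second coordinates of all sites of a block in $\mathcal B$ lie in the same piece as that of its root. Blocks in the same piece come from the same pair of solutions. Hence the blocks of $\mathcal B$ are pairwise disjoint.

The sum $\sum_{Q\in\mathcal B}\Delta(Q)$ equals the integral in (4) with the dirty rows omitted. By (2), its $\ell_\infty$-norm is at most $\sigma$.

**Step 3: no change in counts.** Choose an inclusion-maximal subfamily $\mathcal B'\subseteq\mathcal B$, possibly empty, with $\sum_{Q\in\mathcal B'}\Delta(Q)=0$. We claim that $m=|\mathcal B\setminus\mathcal B'|$ is at most $m_0$.

Assume $m>0$. Let $v_1,\dots,v_m$ be the vectors $\Delta(Q)$ of these remaining blocks, and let $u$ be their sum. Then $\|u\|_\infty\le\sigma$. The vectors $v_i-u/m$ sum to zero and have norm at most $2M$. Order them by the Steinitz lemma.

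In this order, every partial sum of the $v_i$ is an integer vector of norm at most $2\tau M+\sigma$. There are $m_0$ such vectors. No two partial sums are equal, since the blocks between them could otherwise be added to $\mathcal B'$. Thus $m\le m_0$.

Define
$$O'=\Bigl(O\setminus\bigcup_{Q\in\mathcal B'}Q\Bigr)\ \cup\ \bigcup_{Q\in\mathcal B'}(Q\cap A_Q).$$
The blocks are disjoint, so
$$\chi(O')=\chi(O)+\sum_{Q\in\mathcal B'}\Delta(Q)=\chi(O).$$
This is conclusion 1. A site of $O$ outside these blocks remains in $O'$, and Lemma 2 applies to the others. This gives conclusion 2.

**Step 4: membership in the list.** Call a wall site *exceptional* if it belongs to a block of $\mathcal B\setminus\mathcal B'$, or if its row index differs by at most $L$ from that of a dirty row. There are at most $K$ exceptional sites.

Let $v$ be a non-exceptional site in $W(2)$, let $h$ be its row, and put $A=A_{j(h)}$. All rows within $L$ of $h$ are clean and lie in the same piece. There are two cases.

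- Suppose $v\in A\cup O$. Its block for the pair $(A,O)$ is central and is rooted in one of these rows, so it belongs to $\mathcal B$. Since $v$ is not exceptional, the block belongs to $\mathcal B'$. Thus $v\in O'$ if and only if $v\in A$.
- Suppose $v\notin A\cup O$. Every block of $\mathcal B$ in this piece is contained in $A\cup O$, so no block of $\mathcal B$ contains $v$. Thus $v$ belongs to neither $O'$ nor $A$.

Therefore $O'\cap W(2)$ and $\hat A\cap W(2)$ differ only in exceptional sites, and $O'\cap W(2)\in\mathcal L$. This is conclusion 3. ∎

## B Proof of Theorem 2

Use the same candidate radii, discretization and walls, with $\tau=1$. Give each site the cost of the cheapest facility rounded to it, and write $\kappa(S)$ for the total cost of a set of sites. When $r\ge\mathrm{opt}$, there is a $1$-cover $O$ with $\kappa(O)$ within the budget.

In the proof of Lemma 3, replace the payoff $\langle\lambda,\Delta(Q)\rangle$ of a central block by
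$$\kappa(Q\cap A)-\kappa(Q\cap O).$$
The payoff of a row is still antisymmetric and still depends only on the two views. For each wall $i$, the same linear program therefore gives a family $\mathcal P_i$ of local solutions. Some $A_i\in\mathcal P_i$ has total payoff at most $0$ against $O\cap W_i(w+1)$.

In every wall $i$, replace $O$ by $A_i$ on all central blocks of this pair. The total cost does not increase. By Lemma 2, the result is a $2$-cover, and it agrees with $A_i$ on $W_i(2)$.

We may thus take $\mathcal L_i=\{A\cap W_i(2):A\in\mathcal P_i\}$. Run the two dynamic programs of Section 3, storing the minimum cost instead of the reachable count vectors. They find a $2$-cover within the budget whenever $r\ge\mathrm{opt}$. For the smallest successful candidate, open the cheapest facility of each chosen site. By (1), the radius is at most $(2+\eta)(1+\eta)\,\mathrm{opt}\le(2+\varepsilon)\,\mathrm{opt}$.

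Each layered graph has $f(\varepsilon)\,n$ arcs, so each list has at most that many members. The running time is a function of $\varepsilon$ times a fixed polynomial in the input length. ∎
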